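# The Optimal Astuteness of Feature Attributions under Probabilistic Lipschitzness

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attributions are used to audit black-box predictors, and a reliable explainer should treat similar inputs similarly. Khan et al. (2024) call the probability of this event *explainer astuteness*. They proposed to derive it from *probabilistic Lipschitzness*: the predictor has slope at most $L$ on all but an $\alpha$ fraction of nearby data pairs. We determine, up to absolute constants, the best such guarantee for explainers that satisfy the linearity, efficiency and dummy axioms. Let $K$ bound the slope on the exceptional pairs, and let $\kappa$ measure how much the law of a pair changes when its two points exchange features. In every dimension $d\ge2$, the minimax probability that the explanation has slope above $\lambda$ is of order

$$\min\Big\{1,\ \frac{L^2+\min\{1,\kappa\alpha\}\,K^2}{\lambda^2}\Big\}.$$

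Standard SHAP has no such guarantee. The rate is attained by an explainer that fits its differences to Shapley values computed between neighbors. When exchanges preserve the law of a pair, its mean-square slope never exceeds that of the predictor. The matching lower bound holds even for explainers tuned to the distribution and to all the parameters.

## 1 INTRODUCTION

Post-hoc explainers are often the only account that a user receives of a model's decision. Yet nearly identical inputs can receive very different explanations (Alvarez-Melis and Jaakkola, 2018; Ghorbani et al., 2019). Suppose an auditor checks that a credit model gives similar scores to 99% of pairs of similar applicants. How often can such applicants be promised similar reasons for their scores?

Khan et al. (2024) formalized this question. Their hypothesis, probabilistic Lipschitzness, concerns only the data and can be estimated from samples. For SHAP and single-feature removal, they state guarantees at the threshold $\lambda=2\sqrt d\,L$. However, these explainers evaluate the predictor at masked inputs, which the hypothesis need not constrain. A distribution on three points already shows that they can be arbitrarily unstable for a predictor that is constant on the data (Section 5).

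We therefore ask how much astuteness probabilistic Lipschitzness can buy when we are free to choose the explainer. Some faithfulness must be required, since dividing the prediction equally among the features is stable and uninformative. We require three axioms of SHAP: linearity, efficiency and dummy.

**Contributions:**

- We construct an explainer, *synchronized SHAP*, that satisfies these axioms and turns probabilistic Lipschitzness into astuteness with no dimension factor (Theorem 1).
- We show that its mean-square slope is at most that of the predictor in three common settings: independent features at any radius, arbitrarily dependent integer features at radius one, and noisy copies of arbitrary data (Corollary 1).
- We prove that no linear explainer with the dummy axiom improves on Theorem 1 by more than a constant factor, for any values of the parameters (Theorem 2). In particular, no such explainer has a distribution-free guarantee of the form "astuteness at least $1-\alpha$ at a multiple of $L$."

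## 2 RELATED WORKS

**Explainer Robustness.** Lin et al. (2023) extend the analysis of Khan et al. (2024) to other removal rules for globally Lipschitz predictors. In that global setting, an inequality for Shapley vectors in Karakulev and Singh (2026, Eq. 13) removes the factor $\sqrt d$. We use their argument in Lemma 1(a). Simpson et al. (2024) state astuteness bounds for other explainers, with constants that involve the smallest distance between data points. Miroshnikov et al. (2021) study mean-square stability under changes of the model. Our hypothesis concerns only sampled pairs, and we optimize over explainers.

**Explainers on the Data Distribution.** Conditional and manifold-restricted Shapley values avoid off-distribution inputs by changing the value function (Frye et al., 2021; Taufiq et al., 2023). Conditioning can give credit to features that the predictor ignores (Chen et al., 2020). Our explainer combines two existing ideas. The first is to compute Shapley values against a nearby data point (Xu et al., 2025). The second is least-squares projection onto graph gradients (Jiang et al., 2011). Stern and Tettenhorst (2019) apply this projection to a player's marginal contributions on the coalition cube and show that it preserves the Shapley axioms. For binary features at radius one, our construction is essentially their weighted decomposition. Our contribution is its use on general laws of data pairs, the resulting astuteness guarantee, and the proof that this guarantee is optimal.

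**Impossibility Results.** Fokkema et al. (2023) and Bilodeau et al. (2024) prove limits on attributions for recourse and for inferring model behavior. Our lower bound is closer to the theory of badly complemented subspaces, from which we take Hadamard matrices (Sobczyk, 1941) and the splitting theorem of Kashin (1977). Related projections appear in oblivious routing (Englert and Räcke, 2009; Kelner et al., 2014). Those works bound operator norms. A norm bound does not suffice here, because an astute explainer may be arbitrarily unstable on a small set of pairs.

## 3 EXPLAINER ASTUTENESS

We use the Euclidean norm $\|\cdot\|$, as in the experiments of Khan et al. (2024). For a data distribution $\mathcal D$ on $\mathbb R^d$ and $r>0$, let $\nu_{\mathcal D,r}$ be the law of two independent samples conditioned on $\|x-x'\|\le r$.

We also allow other ways of sampling neighbors. A *pair law* is a symmetric probability measure $\nu$ on $\mathbb R^d\times\mathbb R^d$ that is absolutely continuous with respect to $\mathfrak m\otimes\mathfrak m$ for some probability measure $\mathfrak m$. This includes every $\nu_{\mathcal D,r}$ and every symmetric law that is discrete or has a density. For a scalar or vector function $g$, write

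$$\nabla g(x,x')=\frac{g(x)-g(x')}{\|x-x'\|},\qquad \nabla g(x,x)=0 .$$

We call $\|\nabla g\|$ the *slope* of $g$. All functions are Borel.

**Definition 1.** *Probabilistic Lipschitzness* (Mangal et al., 2020): For $0\le L\le K<\infty$ and $0\le\alpha\le1$, the class $\mathcal L_\nu(L,\alpha,K)$ consists of the predictors $f:\mathbb R^d\to\mathbb R$ with

$$\nu(|\nabla f|>L)\le\alpha\qquad\text{and}\qquad \nu(|\nabla f|>K)=0 .$$

The first condition is the usual definition. We have added the second, which holds for any crude global Lipschitz bound $K$. Theorem 2 shows that it cannot be omitted.

**Definition 2.** *Explainer astuteness* (Khan et al., 2024): An explainer assigns to $f$ a map $\phi(f):\mathbb R^d\to\mathbb R^d$. Its astuteness is

$$A_\lambda(\phi(f),\nu)=\nu(\|\nabla\phi(f)\|\le\lambda).$$

An explainer may depend on $\nu$. Its domain is a vector space of predictors that contains all bounded smooth Lipschitz functions. The following axioms are understood almost everywhere with respect to the marginal of $\nu$.

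- *Linearity:* $\phi(f)$ is linear in $f$.
- *Efficiency:* $\sum_i\phi_i(f)-f$ is constant.
- *Dummy:* if $f(x)=g(x_i)+h(x_{-i})$, then $\phi_i(f)(x)-g(x_i)$ is constant.

Baseline and marginal SHAP (Lundberg and Lee, 2017) and Integrated Gradients (Sundararajan et al., 2017) satisfy all three. Banzhaf values and single-feature removal, with a fixed baseline, satisfy linearity and dummy.

Attribution requires the effects of different features to be distinguishable. If $x_1=x_2$ on the data, then $g(x_1)-g(x_2)$ vanishes there, while the dummy axiom forces the attribution $g(x_1)$, however irregular $g$ is. The next definition quantifies this obstruction. For $S\subseteq[d]$, the *swap*

$$\tau_S(x,x')=\big((x_S,x'_{S^c}),\,(x'_S,x_{S^c})\big)$$

exchanges some features of the two points. It preserves their distance.

**Definition 3.** *Swap distortion:* Draw $(x,x')\sim\nu$. Independently, draw $t\in(0,1)$ with density $1/(\pi\sqrt{t(1-t)})$, and put each feature in $S$ independently with probability $t$. Let $\nu^\sharp$ be the law of $\tau_S(x,x')$. The swap distortion $\kappa(\nu)\in[1,\infty]$ is the least $\kappa$ with $\nu^\sharp\le\kappa\nu$. We call $\nu$ *swap-invariant* if every $\tau_S$ preserves it. In that case $\kappa(\nu)=1$.

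The following laws are swap-invariant.

1. The law $\nu_{\mathcal D,r}$ for independent features and any $r$. Swaps preserve both $\mathcal D\otimes\mathcal D$ and the conditioning event.
2. The law $\nu_{\mathcal D,1}$ for any $\mathcal D$ on $\mathbb Z^d$. A close pair differs in at most one coordinate, so a swap either fixes or reverses it.
3. The law of $(z+\xi,z+\xi')$, where $z$ has any distribution and $\xi,\xi'$ are independent $N(0,\sigma^2I)$ noises. The pair is swap-invariant conditionally on $z$.

## 4 THEORETICAL BOUNDS OF ASTUTENESS

We first construct an explainer and bound its astuteness. We then show that no explainer satisfying the axioms does better.

### 4.1 Astuteness of Synchronized SHAP

Let $\mathbb E_{\nu^\sharp}|\nabla f|^2<\infty$. Let $s(x,x')\in\mathbb R^d$ be the Shapley vector of the game $S\mapsto f(x_S,x'_{S^c})$, that is, SHAP at $x$ with baseline $x'$. Put

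$$a(x,x')=\frac{s(x,x')}{\|x-x'\|},\qquad a(x,x)=0 .$$

We need two lemmas, which are proved in Appendix A.

**Lemma 1.**

(a) *For every pair law,* $\mathbb E_\nu\|a\|^2\le\frac{\pi^2}{4}\,\mathbb E_{\nu^\sharp}|\nabla f|^2$.

(b) *If $\nu$ is swap-invariant and $w\in[-1,1]^d$, then* $\mathbb E_\nu\langle w,a\rangle^2\le\mathbb E_\nu|\nabla f|^2$.

**Lemma 2.** *The square-integrable functions of the form $\nabla g$ form a closed subspace of $L^2(\nu)$.*

Let $\Pi$ be the orthogonal projection onto this subspace, and choose $g_i$ with $\nabla g_i=\Pi a_i$. Equivalently, $g=(g_1,\dots,g_d)$ minimizes

$$\mathbb E_\nu\,\frac{\|g(x)-g(x')-s(x,x')\|^2}{\|x-x'\|^2}. \tag{1}$$

This determines $g_i$ up to the space $\mathcal N=\{h:\nabla h=0\ \ \nu\text{-a.e.}\}$. Fix any linear projection $Q$ onto $\mathcal N$ from the space of functions modulo almost-everywhere equality. With $\psi(x)=s(x,0)$, define **synchronized SHAP** by

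$$\phi_i(f)=g_i+Q(\psi_i-g_i). \tag{2}$$

The right side does not depend on the choice of $g_i$. For finite data, minimizing (1) is a graph Laplacian system, and $Q$ can average over each connected component. The second term in (2) then sets one constant per component.

**Theorem 1.** *(Astuteness of synchronized SHAP) For every pair law $\nu$, the explainer (2) satisfies linearity, efficiency and dummy, and it gives zero to features that $f$ ignores. Moreover,*

$$\mathbb E_\nu\|\nabla\phi(f)\|^2\le\frac{\pi^2}{4}\,\mathbb E_{\nu^\sharp}|\nabla f|^2. \tag{3}$$

*If $\kappa(\nu)\le\kappa<\infty$, then for all $f\in\mathcal L_\nu(L,\alpha,K)$ and $\lambda>0$,*

$$A_\lambda(\phi(f),\nu)\ \ge\ 1-\frac{\pi^2}{4}\cdot\frac{L^2+\min\{1,\kappa\alpha\}K^2}{\lambda^2}. \tag{4}$$

*Proof.* Linearity holds because $a$, $\psi$, $\Pi$ and $Q$ are linear.

Efficiency of the Shapley value gives $\sum_i a_i=\nabla f$, which $\Pi$ fixes. We may therefore choose the $g_i$ so that $\sum_i g_i=f$. Since $\sum_i\psi_i=f-f(0)$ and constants lie in $\mathcal N$, we get $\sum_i\phi_i(f)=f-f(0)$.

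Suppose $f(x)=u(x_i)+h(x_{-i})$. Then $\psi_i(x)=u(x_i)-u(0)$ and $a_i=\nabla\psi_i$. We may take $g_i=\psi_i$, so $\phi_i(f)(x)=u(x_i)-u(0)$. This proves the dummy axiom and the claim about ignored features.

Since $\nabla\phi_i(f)=\Pi a_i$ and $\Pi$ is a contraction, Lemma 1(a) gives (3).

Finally, let $f\in\mathcal L_\nu(L,\alpha,K)$ and $\nu^\sharp\le\kappa\nu$. Under $\nu^\sharp$, the slope of $f$ is at most $K$ almost surely, and it exceeds $L$ with probability at most $\min\{1,\kappa\alpha\}$. Now (4) follows from (3) and Markov's inequality. ∎

**Corollary 1.** *If $\nu$ is swap-invariant, then for every $T\subseteq[d]$,*

$$\mathbb E_\nu\|\nabla\phi(f)\|^2\le\mathbb E_\nu|\nabla f|^2,\qquad \mathbb E_\nu\Big|\nabla\sum_{i\in T}\phi_i(f)\Big|^2\le\mathbb E_\nu|\nabla f|^2 .$$

*In particular, $A_\lambda(\phi(f),\nu)\ge1-(L^2+\alpha K^2)/\lambda^2$ for $f\in\mathcal L_\nu(L,\alpha,K)$.*

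*Proof.* We have $\langle w,\nabla\phi(f)\rangle=\Pi\langle w,a\rangle$. Apply Lemma 1(b), averaging over $w\in\{\pm1\}^d$ for the first inequality and taking the indicator of $T$ for the second. Markov's inequality gives the last claim. ∎

The first inequality is an equality for $f(x)=x_1$. The second shows that the total credit of any group of features is also as stable as the predictor.

**Corollary 2.** *Let $\nu=\nu_{\mathcal D,r}$, where $\mathcal D$ has an everywhere positive density $e^{-V}$. Then (4) holds with $\min\{1,\kappa\alpha\}$ replaced by a quantity that depends only on $\nu$ and $\alpha$ and tends to zero with $\alpha$. If $V$ is $C^2$ and its Hessian has operator norm at most $\Lambda$, then (4) holds with $\kappa=e^{\Lambda r^2/2}$.*

*Proof.* Swaps preserve Lebesgue measure and distance, so $\nu^\sharp\ll\nu$. The proof of (4) then applies with the quantity $\sup\{\nu^\sharp(E):\nu(E)\le\alpha\}$, which tends to zero with $\alpha$.

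For the second claim, let $v=x-x'$ and $(y,y')=\tau_S(x,x')$. The mixed second difference $V(x)+V(x')-V(y)-V(y')$ has absolute value at most $\Lambda\|v_S\|\|v_{S^c}\|\le\Lambda r^2/2$. This bounds the logarithm of the density ratio. ∎

### 4.2 Astuteness of Arbitrary Linear Explainers

To limit all explainers at once, we split an additive predictor into two parts. The dummy axiom fixes the sum of their explanations. This forces the explainer to split the identity map of an auxiliary space $\mathbb R^n$ into two maps, and we show that one of them must have large increments.

Let $U$ be a rational orthogonal $n\times n$ matrix with rows $u_1,\dots,u_n$. Let $Z$ have probabilities proportional to $e^{-\|z\|^2/2}$ on $\delta\mathbb Z^n$. Throughout, $\delta>0$ is sufficiently small in terms of $n$ and $U$.

Let $b$ range over the $2n$ directions $e_1,\dots,e_n,u_1,\dots,u_n$. Let $Z^b$ be a conditionally independent copy of $Z$ given the line $Z+\mathbb Rb$. For $G:\delta\mathbb Z^n\to\mathbb R^n$, write

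$$t_b=\langle Z^b-Z,b\rangle,\qquad \ell_b=4+2\lfloor |t_b|/2\rfloor,\qquad \Delta_bG=G(Z^b)-G(Z).$$

Thus $\ell_b$ is an even integer with $\max\{4,|t_b|\}\le\ell_b\le4+|t_b|$. For $c\in\mathbb R^n$ and $s>0$, define the weighted frequency of large increments

$$T(G,c,s)=\frac1{2n}\sum_b\mathbb E\big[\ell_b\,\mathbf 1\{|\langle c,\Delta_bG\rangle|>s\ell_b\}\big].$$

A *splitting* is a pair of maps with $G(z)+G'(z)=z$ for all $z\in\delta\mathbb Z^n$. No regularity or integrability is assumed. The next three lemmas are proved in Appendix A.

**Lemma 3.** *Given $n,U,\delta$, $\eta>0$ and $\kappa\ge1$, there are a finitely supported pair law $\nu$ in dimension two with $\kappa(\nu)\le\kappa$, and bounded smooth Lipschitz predictors $f_c,f'_c$, linear in $c\in\mathbb R^n$, with the following properties.*

(a) *Almost surely, $|\nabla f_c|\le3\|c\|_\infty$ and $|\nabla f'_c|\le3\|Uc\|_\infty$.*

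(b) *Each of these predictors has nonzero slope with probability at most $1/\kappa$. For $f_{e_i}$ and $f'_{u_j}$, this probability is at most $1/(\kappa n)$.*

(c) *For every explainer satisfying linearity and dummy, there is a splitting such that for all $c$ and $\lambda>0$,*

$$T(G,c,3\lambda)\le150\,\nu(\|\nabla\phi(f_c)\|>\lambda)+\eta,$$

*and the same holds with $G',f'_c$ in place of $G,f_c$.*

*For $\kappa=1$, we may instead take a swap-invariant law $\nu_{\mathcal D,1}$, with $\mathcal D$ finitely supported in some higher dimension.*

**Lemma 4.** *There are absolute constants $\varepsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$ be a power of $4$, and let $U$ be the normalized Walsh–Hadamard matrix. Every splitting satisfies $T(G,c,\varepsilon\sqrt n)>\varepsilon/n$ for some $c$ with $\|c\|_\infty\le1$, or $T(G',c,\varepsilon\sqrt n)>\varepsilon/n$ for some $c$ with $\|Uc\|_\infty\le1$.*

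**Lemma 5.** *There are absolute constants $\varepsilon>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is a rational orthogonal $U$ such that every splitting satisfies $T(G,e_i,\varepsilon/\sqrt n)>\varepsilon$ for some $i$, or $T(G',u_j,\varepsilon/\sqrt n)>\varepsilon$ for some $j$.*

**Theorem 2.** *(Limit on astuteness) There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$, $1\le\kappa<\infty$, $0\le L\le K<\infty$, $0\le\alpha\le1$ and $\lambda>0$. There is a finitely supported pair law $\nu$ in dimension $d$, with $\kappa(\nu)\le\kappa$, such that every explainer satisfying linearity and dummy has a smooth predictor $f\in\mathcal L_\nu(L,\alpha,K)$ with*

$$A_\lambda(\phi(f),\nu)\ \le\ 1-c_0\min\Big\{1,\frac{L^2+\min\{1,\kappa\alpha\}K^2}{\lambda^2}\Big\}.$$

*For $\kappa=1$, the conclusion also holds for a swap-invariant law of the form $\nu_{\mathcal D,1}$, in a dimension that depends on the parameters.*

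*Proof.* It suffices to treat $d=2$ and the radius-one laws, since constant coordinates can be appended.

Combine Lemma 3 with Lemma 4, taking $\eta=\varepsilon/(2n)$, and with Lemma 5, taking $\eta=\varepsilon/2$. Divide the predictors by $3$. We obtain absolute constants $\gamma>0$ and $n_0$ and two families of laws. On each law, every explainer has a predictor with $|\nabla f|\le1$ almost surely and with the following properties:

$$\begin{aligned}
\text{(I)}\quad& n=4^k\ge n_0: &&\nu(\nabla f\ne0)\le 1/\kappa, &&\nu(\|\nabla\phi(f)\|>\gamma\sqrt n)\ge\gamma/n;\\
\text{(II)}\quad& n\ge n_0: &&\nu(\nabla f\ne0)\le 1/(\kappa n), &&\nu(\|\nabla\phi(f)\|>\gamma/\sqrt n)\ge\gamma .
\end{aligned}$$

We can *dilute* either law by any factor $\rho\in(0,1]$, by mixing it with mass $1-\rho$ on one pair $(x_0,x_0)$. This multiplies the displayed probabilities by $\rho$ and does not increase $\kappa(\nu)$. For $\nu_{\mathcal D,1}$, it amounts to adding a distant atom to $\mathcal D$.

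Given $H>0$, use (I) with the least admissible $n$ such that $\gamma H\sqrt n\ge\lambda$, and multiply $f$ by $H$. Then $|\nabla f|\le H$ and

$$1-A_\lambda(\phi(f),\nu)\ge c_1\min\{1,H^2/\lambda^2\} \tag{5}$$

for an absolute constant $c_1>0$. Taking $H=L$ gives the term involving $L$, which is trivial if $L=0$.

For the term involving $K$, put $\beta=\min\{1,\kappa\alpha\}$ and assume $\beta K>0$. There are two cases.

- If $\gamma^2K^2/\lambda^2<n_0$, take $H=K$ in (5) and dilute by $\rho=\beta$. The failure probability is at least an absolute constant times $\beta K^2/\lambda^2$.
- Otherwise, use (II) with $n=\lfloor\gamma^2K^2/\lambda^2\rfloor$, multiply $f$ by $K$, and dilute by $\rho=\min\{1,\beta n\}$. Since $\gamma K/\sqrt n\ge\lambda$, the failure probability is at least $\gamma\rho$. This is at least an absolute constant times $\min\{1,\beta K^2/\lambda^2\}$.

In both cases $|\nabla f|\le K$ and $\nu(\nabla f\ne0)\le\beta/\kappa\le\alpha$, so $f\in\mathcal L_\nu(L,\alpha,K)$. Finally, choose the law that corresponds to the larger of $L^2$ and $\beta K^2$. ∎

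### 4.3 The Connection between Astuteness and Probabilistic Lipschitzness

The two theorems give our main result.

**Corollary 3.** *(Minimax astuteness) For every $d\ge2$ and all parameters as in Theorem 2,*

$$\sup_{\kappa(\nu)\le\kappa}\ \inf_\phi\ \sup_{f\in\mathcal L_\nu(L,\alpha,K)}\big(1-A_\lambda(\phi(f),\nu)\big)\ \asymp\ \min\Big\{1,\frac{L^2+\min\{1,\kappa\alpha\}K^2}{\lambda^2}\Big\}.$$

*The infimum is over explainers that are defined on this class and satisfy linearity, efficiency and dummy. The implied constants are absolute.*

Smoothness on most pairs therefore does yield robust explanations, as Khan et al. (2024) proposed, provided the explainer is chosen for the pair law. One explainer attains the rate for all $L,\alpha,K,\lambda$ simultaneously.

The guarantee must, however, have a different form from theirs. First, the exceptional pairs cannot be confined. Fix $\alpha>0$, let $L=0$, and take $K$ large. Theorem 2 gives failure probability at least $c_0$, however small $\alpha$ is. This happens for laws $\nu_{\mathcal D,1}$, which is exactly their setting. Second, even $\alpha=0$ leaves a failure probability of order $\min\{1,L^2/\lambda^2\}$. No finite multiple of $L$ gives perfect astuteness when the predictor is known to be Lipschitz only on the sampled pairs.

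## 5 EXAMPLES

Two small examples show that the usual explainers do not attain (4), even for swap-invariant laws. In both, $r=1$ and $f$ has slope zero on all close pairs. Synchronized SHAP therefore has astuteness $1$ for every $\lambda$.

**Baseline and marginal removal.** Let $\mathcal D$ be uniform on $(0,0),(1,0),(1,1)$, and let $f(x)=M(1-x_1)x_2$ with $M>0$. Between $(1,0)$ and $(1,1)$, the first attribution changes by $M/2$ for zero-baseline SHAP, by $M/6$ for marginal SHAP, and by $M$ for single-feature removal. There are seven equally likely close ordered pairs. All three explainers thus have astuteness at most $5/7$ whenever $\lambda<M/6$. In particular, Theorem 2 of Khan et al. (2024) needs a hypothesis on masked inputs. Their bounds for predictors that are Lipschitz everywhere are unaffected.

**Conditional removal.** Let $\mathcal D$ be uniform on $(0,0),(1,0),(1,M)$ with $M\ge2$, and let $f(x)=x_2$. The first conditional SHAP value changes by $M/4$ between $(0,0)$ and $(1,0)$, although $f$ is globally $1$-Lipschitz.

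## 6 CONCLUSION AND LIMITATIONS

We determined the astuteness that probabilistic Lipschitzness can guarantee under the linearity, efficiency and dummy axioms. The optimal failure probability has no dimension factor and decays quadratically in $\lambda$. It is attained by synchronizing Shapley values between neighbors.

The results have several limitations. Synchronized SHAP depends on the pair law, and hence on the radius. We analyze it at the population level and give neither sample complexity bounds nor experiments. The swap distortion can be large for strongly dependent features at a large radius.

The lower bound is a worst-case statement, and particular distributions may allow better guarantees. Within the narrower family $\nu_{\mathcal D,r}$, we prove sharpness only for $\kappa=1$ and with the dimension allowed to grow. The lower bound does not cover nonlinear explainers, or explainers that violate the dummy axiom, such as RISE and conditional SHAP.

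## A DETAILED PROOFS

Below, $C$ denotes an absolute constant whose value may change.

### A.1 Lemma 1

(a) Fix $x\ne x'$ and let $v(S)=f(x_S,x'_{S^c})$. Reversing the order of the players shows that $v(S)$ and $-v(S^c)$ have the same Shapley vector. Hence $a(x,x')$ is the Shapley vector of

$$u(S)=\frac{v(S)-v(S^c)}{2\|x-x'\|}=\tfrac12\nabla f(\tau_S(x,x')).$$

Let $\mathbb E_t$ denote expectation when each feature belongs to $S$ independently with probability $t$. The formula of Owen (1972) gives

$$a_i=\int_0^1\mathbb E_t[u(S\cup\{i\})-u(S\setminus\{i\})]\,dt=\int_0^1\frac{\mathbb E_t[u(S)(\mathbf 1_{i\in S}-t)]}{t(1-t)}\,dt .$$

For a unit vector $w$, the variable $\sum_iw_i(\mathbf 1_{i\in S}-t)$ has second moment $t(1-t)$. By Cauchy–Schwarz and Jensen's inequality,

$$\|a\|\le\int_0^1\frac{(\mathbb E_tu^2)^{1/2}}{\sqrt{t(1-t)}}\,dt\le\pi\,(\mathbb E\,u(S)^2)^{1/2},$$

where $S$ is now drawn as in Definition 3. Square this and integrate over $\nu$.

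(b) For $\zeta\in\{\pm1\}^d$, let $x^\zeta$ take coordinate $i$ from $x$ if $\zeta_i=1$ and from $x'$ otherwise. Expand

$$\frac{f(x^\zeta)}{\|x-x'\|}=\sum_{T\subseteq[d]}\hat f_T\,\zeta^T,\qquad \zeta^T=\prod_{i\in T}\zeta_i .$$

In the game between $x^\zeta$ and $x^{-\zeta}$, the monomial $\zeta^T$ gives the game $S\mapsto\zeta^T(-1)^{|T\setminus S|}$. Players outside $T$ are null, and players in $T$ are symmetric. The total gain is $2\zeta^T$ for odd $|T|$ and zero for even $|T|$. Therefore

$$\nabla f(x^\zeta,x^{-\zeta})=2\sum_{|T|\text{ odd}}\hat f_T\zeta^T,\qquad \langle w,a(x^\zeta,x^{-\zeta})\rangle=2\sum_{|T|\text{ odd}}\frac{\sum_{i\in T}w_i}{|T|}\,\hat f_T\zeta^T .$$

Each multiplier lies in $[-1,1]$, so Parseval's identity gives the desired inequality on average over uniform $\zeta$. Integrate over $(x,x')\sim\nu$. By swap invariance, $(x^\zeta,x^{-\zeta})$ also has law $\nu$. ∎

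### A.2 Lemma 2

Suppose $\nabla g_k\to h$ in $L^2(\nu)$, and pass to a subsequence that converges almost everywhere. Write $x\sim x'$ if $g_k(x)-g_k(x')$ has a finite limit. This is a Borel equivalence relation, and it holds for $\nu$-almost every pair.

Only countably many classes $E_1,E_2,\dots$ have positive $\mathfrak m$-measure. By Fubini's theorem, the equivalent pairs in all other classes form an $\mathfrak m\otimes\mathfrak m$-null set. Hence $\nu$ is carried by $\bigcup_jE_j\times E_j$.

Choose $x_j\in E_j$. Set $g(x)=\lim_k(g_k(x)-g_k(x_j))$ on $E_j$, and $g=0$ elsewhere. Then $\nabla g=h$ almost everywhere. ∎

### A.3 Lemma 3

We first record a consequence of the convergence of Riemann sums, which is also used for Lemmas 4 and 5.

**Gaussian approximation.** Let $\mathbb L$ be a full-rank lattice in a fixed subspace $V$. Give a translate of $\delta\mathbb L$ in $V$ probabilities proportional to $e^{-\|y\|^2/2}$. As $\delta\to0$, the moments converge to those of the standard Gaussian on $V$. So do the probabilities of balls of a fixed radius. The convergence is uniform in the translate and in the center of the ball.

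Apply this to the lines $Z+\mathbb Rb$, whose directions are rational. We get $\mathbb Et_b^2\to2$. Hence, for small $\delta$,

$$\mathbb E\ell_b^2\le30,\qquad \mathbb E\ell_b^{10}\le C,\qquad \mathbb E[\langle Z,b\rangle\mid Z+\mathbb Rb]=o(1)\ \text{ uniformly}. \tag{6}$$

Here and below, $o(1)$ refers to $\delta\to0$ with $n$ and $U$ fixed.

**A finite graph.** A *move* is a triple $\omega=(b,z,\tilde z)$ with $p_\omega=\mathbb P(Z=z,Z^b=\tilde z)/(2n)>0$. Let $\ell_\omega$ be the corresponding value of $\ell_b$. Take $m_\omega=\lfloor Mp_\omega\ell_\omega\rfloor$ copies of each move. Only finitely many $m_\omega$ are nonzero. By dominated convergence, we can choose $M$ so large that

$$\sum_\omega(p_\omega\ell_\omega-m_\omega/M)\,\ell_\omega\le\min\{\eta,1\}. \tag{7}$$

Replace each copy by a directed path from $z$ to $\tilde z$ with $\ell_\omega$ *links* and new interior vertices. The lengths are even and at least $4$, so the resulting graph is simple and bipartite.

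By (6) and (7), the number $N$ of links lies in $[15M,30M]$. At most $15M/n\le N/n$ links come from any one direction $b$.

Give each vertex $v$ a position $z_v\in\mathbb R^n$ by linear interpolation along its path. A link $v\to w$ of direction $b$ then has $z_w-z_v\in[-1,1]\,b$.

Choose distinct numbers $\theta_v$, lying in $[0,\frac14]$ on one side of the bipartition and in $[\frac34,1]$ on the other. Every link then has $\frac12\le|\theta_v-\theta_w|\le1$. Let $g_c:\mathbb R\to\mathbb R$ be smooth, compactly supported and linear in $c$, with $g_c(\theta_v)=\langle c,z_v\rangle$.

**The planar law.** Put $P_v=(\theta_v,\theta_v)$, and choose a uniformly random link $v\to w$. With probability $\kappa/(\kappa+1)$, output its *diagonal pair* $\{P_v,P_w\}$. Otherwise output its *crossed pair* $\{(\theta_v,\theta_w),(\theta_w,\theta_v)\}$. Order the pair at random. A swap either preserves these two unordered pairs or exchanges them, so $\kappa(\nu)\le\kappa$.

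Let $F_c(x)=g_c(x_1)-g_c(x_2)$. Let $\chi$ be smooth and compactly supported, equal to $1$ on the crossed pairs of the directions $e_i$ and to $0$ on those of the directions $u_j$. Set

$$f_c=\chi F_c,\qquad f'_c=(1-\chi)F_c .$$

The function $F_c$ vanishes at every $P_v$. On a crossed pair of direction $b$, its slope is at most $2\sqrt2\,|\langle c,b\rangle|$. This gives (a) and (b).

For (c), consider a lattice point $z$ that is an endpoint of some path. By linearity, we can define $G(z)$ by

$$\langle c,G(z)\rangle=\phi_1(f_c)(P_z).$$

Set $G=0$ at all other lattice points, and let $G'(z)=z-G(z)$. The dummy axiom, applied to $F_c=f_c+f'_c$, shows that $\phi_1(f'_c)(P_z)$ equals $\langle c,G'(z)\rangle$ plus a constant independent of $z$.

Call a move *bad* if $|\langle c,G(\tilde z)-G(z)\rangle|>3\lambda\ell_\omega$. Each copy of a bad move has a link with

$$|\phi_1(f_c)(P_w)-\phi_1(f_c)(P_v)|>3\lambda. \tag{8}$$

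Since $\|P_w-P_v\|\le\sqrt2$, the explanation has slope above $\lambda$ on this diagonal pair. Thus

$$\nu(\|\nabla\phi(f_c)\|>\lambda)\ge\sum_{\text{bad }\omega}\frac{m_\omega}{2N}\ge\sum_{\text{bad }\omega}\frac{m_\omega}{60M}.$$

By (7), $T(G,c,3\lambda)\le\sum_{\text{bad }\omega}m_\omega/M+\eta$. This proves (c) for $G$. The argument for $G'$ is the same.

**The radius-one law.** Use one real feature and one binary feature for each vertex. Write $\mathbf 1_v$ for the indicator vector of $v$. Let $\mathcal D$ be uniform on the points

$$P_v=(\theta_v,\mathbf 1_v),\qquad P^-_{vw}=(\theta_v,\mathbf 1_v+\mathbf 1_w),\qquad P^+_{vw}=(\theta_w,\mathbf 1_v+\mathbf 1_w),$$

taken over all vertices $v$ and links $v\to w$.

Two distinct points are within distance $1$ exactly when they are consecutive in a chain $P_v,P^-_{vw},P^+_{vw},P_w$. Such points differ in one coordinate, so $\nu_{\mathcal D,1}$ is swap-invariant. There are at most $4N$ points. Hence there are at most $10N$ close ordered pairs, counting the pairs $(x,x)$.

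Let $F_c(x)=g_c(x_1)+h_c(x_{-1})$, where $h_c$ is smooth, compactly supported and linear in $c$. We require $h_c(\mathbf 1_v)=-\langle c,z_v\rangle$ for every vertex, and $h_c(\mathbf 1_v+\mathbf 1_w)=-\langle c,z_v\rangle$ for every link $v\to w$. Then $F_c(P^+_{vw})=\langle c,z_w-z_v\rangle$, and $F_c$ vanishes at the other data points.

Define $f_c$ and $f'_c$ as before, with $\chi(P^+_{vw})=1$ for the directions $e_i$ and $\chi(P^+_{vw})=0$ for the directions $u_j$. Along a chain of direction $b$, the slope of $F_c$ is at most $2|\langle c,b\rangle|$. This gives (a) and (b).

Define $G$ and $G'$ as before. If a link satisfies (8), the explanation has slope above $\lambda$ on one of the three steps of its chain. The failure probability is therefore at least $\sum_{\text{bad }\omega}2m_\omega/(10N)\ge\sum_{\text{bad }\omega}m_\omega/(150M)$. This gives (c). ∎

### A.4 Lemma 4

Index the coordinates by $\mathbb F_2^{2k}$, where $n=4^k$. The matrix $U_{ij}=(-1)^{i\cdot j}/\sqrt n$ is rational, symmetric and orthogonal. Suppose the conclusion fails for a small $\varepsilon$. Then

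$$\sum_b\mathbb E\big[\ell_b\mathbf 1\{|\langle c,\Delta_bG'\rangle|>\varepsilon\sqrt n\,\ell_b\}\big]\le2\varepsilon\qquad\text{whenever }\|Uc\|_\infty\le1, \tag{9}$$

and the same holds for $G$ whenever $\|c\|_\infty\le1$. We show that, after a cutoff, neither map is appreciably correlated with $Z$, although their sum is $Z$.

**Step 1: Large increments are rare.** For uniform signs $\xi$ and any vector $v$, the Paley–Zygmund inequality gives $\mathbb P(|\langle\xi,v\rangle|\ge\|v\|/2)\ge3/16$. Let

$$E_b=\big\{\max(\|\Delta_bG\|,\|\Delta_bG'\|)>2\varepsilon\sqrt n\,\ell_b\big\}.$$

Average (9) over $c=U\xi$, and average its counterpart for $G$ over $c=\xi$. This gives

$$\sum_b\mathbb E[\ell_b\mathbf 1_{E_b}]\le22\varepsilon. \tag{10}$$

**Step 2: Diagonal increments are small on average.** Abbreviate the subscript $e_i$ to $i$. Put

$$X_i=\mathbf 1_{E_i^c}\,|\langle e_i,\Delta_iG'\rangle|/\ell_i,$$

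so that $X_i\le2\varepsilon\sqrt n$.

Let $m\le n$ be a power of $2$, and let $J$ be a coset of a subspace of size $m$. Let $\xi$ have independent uniform signs on $J$ and zeros elsewhere, and put $c=\sqrt n\,\xi/(2m^{3/4})$.

Up to sign, the entries of $Uc$ consist of only $m$ distinct linear forms in $\xi$. Each has fourth moment at most $3/(16m)$. Hence $\mathbb P(\|Uc\|_\infty>1)\le3/16$. Also, for $i\in J$ and any $v$, flipping $\xi_i$ shows that $\mathbb P(|\langle\xi,v\rangle|\ge|v_i|)\ge1/2$.

Suppose $i\in J$ and $X_i>2\varepsilon m^{3/4}$. Then, with probability at least $5/16$ over $\xi$, the vector $c$ is allowed in (9) and $|\langle c,\Delta_iG'\rangle|>\varepsilon\sqrt n\,\ell_i$. Averaging (9) gives

$$\sum_{i\in J}\mathbb P(X_i>2\varepsilon m^{3/4})\le\tfrac{32}{5}\varepsilon\le1 .$$

Sum over the $n/m$ cosets. For a uniformly random index $I$, we get $\mathbb P(X_I>2\varepsilon m^{3/4})\le1/m$. Summing over the dyadic ranges of $X_I$,

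$$\mathbb EX_I^{5/4}\le(2\varepsilon)^{5/4}\Big(1+\sum_{m=1,2,4,\dots}\frac{(2m)^{15/16}}{m}\Big)\le C\varepsilon^{5/4}.$$

By Hölder's inequality and (6),

$$\frac1n\sum_i\mathbb E[\ell_i^2X_i]\le C\varepsilon. \tag{11}$$

**Step 3: Centering.** The Gaussian kernel has a Hilbert-space feature map $\Theta$ with

$$\|\Theta(v)-\Theta(w)\|^2=2-2e^{-\|v-w\|^2/n^2}.$$

The coordinates of $Z$ are independent. Let $Z'$ be an independent copy of $Z$, and apply the Efron–Stein inequality to $\Theta(G(Z))$. Together with (6) and (10), it gives

$$\mathbb E\big[1-e^{-\|G(Z)-G(Z')\|^2/n^2}\big]\le\sum_i\mathbb E\min\{1,\|\Delta_iG\|^2/n^2\}\le22\varepsilon+120\varepsilon^2 .$$

For small $\varepsilon$, there is therefore a vector $v_0$ with $\mathbb P(\|G(Z)-v_0\|\le n)\ge1/2$. Replace $(G,G')$ by $(G-v_0,G'+v_0)$, which changes no increment.

Put $R=\max\{2n,\|G\|,\|G'\|\}$. For large $n$ and small $\delta$, Chebyshev's inequality gives $n/2\le\|Z\|^2\le n^2$ with probability at least $3/4$. If also $\|G(Z)\|\le n$, then $R(Z)=2n$. Both events hold with probability at least $1/4$, so

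$$\mathbb E\big[\|Z\|^2/R(Z)\big]\ge1/16. \tag{12}$$

**Step 4: Summation by parts.** Let $W=G'/R$, so that $\|W\|\le1$. The conditional covariance identity on each line and (6) give

$$\mathbb E\langle Z,W(Z)\rangle=\frac12\sum_i\mathbb E[t_i\,\Delta_iW_i]+o(1). \tag{13}$$

The error is uniform over splittings because $W$ is bounded.

By (10), the events $E_i$ contribute at most $C\varepsilon$ to (13). Off $E_i$, we have $|\Delta_iR|\le2\varepsilon\sqrt n\,\ell_i$, so

$$|\Delta_iW_i|\le\frac{|\Delta_iG'_i|+|W_i(Z)|\,|\Delta_iR|}{R(Z^{e_i})}\le\frac{\ell_iX_i}{2n}+\frac{\varepsilon\ell_i|W_i(Z)|}{\sqrt n}.$$

Recall that $|t_i|\le\ell_i$. By (11), the first term contributes at most $C\varepsilon$. By Cauchy–Schwarz, the second contributes at most

$$\frac{\varepsilon}{\sqrt n}\Big(\sum_i\mathbb E\ell_i^4\Big)^{1/2}\big(\mathbb E\|W\|^2\big)^{1/2}\le C\varepsilon .$$

Thus $\mathbb E\langle Z,G'/R\rangle\le C\varepsilon+o(1)$.

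Since $U$ is a symmetric involution, $UG$ satisfies (9) in the coordinates $Uz$, in which $u_j$ becomes $e_j$. Steps 2 and 4 did not use independence of the coordinates. They therefore also give $\mathbb E\langle Z,G/R\rangle\le C\varepsilon+o(1)$.

Adding the two bounds gives $\mathbb E[\|Z\|^2/R]\le C\varepsilon+o(1)$. This contradicts (12) for a small absolute $\varepsilon$ and small $\delta$. ∎

### A.5 Lemma 5

We use the following theorem of Kashin (1977); see also Ball (1997, Lecture 4). There is an absolute constant $k>0$ such that for every $n$, some orthogonal matrix $U$ satisfies

$$\|v\|_1+\|Uv\|_1\ge4k\sqrt n\,\|v\|\qquad\text{for all }v\in\mathbb R^n. \tag{14}$$

Products of reflections in rational vectors are dense in the orthogonal group. After decreasing $k$, we may therefore take $U$ rational.

Let $n\ge1/k^2$, and suppose the conclusion fails for a small $\varepsilon$. We show that $Z$ can then be approximately recovered from at most $n/2$ linear measurements, which is impossible.

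**Step 1: Each map is almost constant along one family of directions.** For $v\ne0$, let $m$ be the number of directions $b$ with $|\langle v,b\rangle|>k\|v\|/\sqrt n$. Since $\sum_b\langle v,b\rangle^2=2\|v\|^2$, (14) gives $4k\sqrt n\le2k\sqrt n+\sqrt{2m}$. So $m\ge2k^2n$.

Apply this to $v=\Delta_{e_i}G'=t_{e_i}e_i-\Delta_{e_i}G$. For $l\ne i$, we have $|\langle v,e_l\rangle|=|\langle e_l,\Delta_{e_i}G\rangle|$. If $\|v\|>\varepsilon\ell_{e_i}/k$, then at least $2k^2n-1\ge k^2n$ of the $2n$ numbers

$$|\langle e_l,\Delta_{e_i}G\rangle|,\qquad |\langle u_j,\Delta_{e_i}G'\rangle|$$

exceed $\varepsilon\ell_{e_i}/\sqrt n$. Summing the $2n$ assumed bounds on $T$ gives

$$\frac1n\sum_i\mathbb P(\|\Delta_{e_i}G'\|>\varepsilon\ell_{e_i}/k)\le\frac{4\varepsilon}{k^2}.$$

The same argument applies to $\Delta_{u_j}G$. Hence

$$\sum_i\mathbb E\min\{1,\|\Delta_{e_i}G'\|\}+\sum_j\mathbb E\min\{1,\|\Delta_{u_j}G\|\}\le C\varepsilon n. \tag{15}$$

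**Step 2: Most coordinates can be replaced at once.** We prove a general claim. Let $X$ have $n$ independent discrete coordinates, and let $X'$ be an independent copy. Let $X^{(i)}$ be $X$ with coordinate $i$ replaced by $X'_i$. Let $H$ be any $\mathbb R^n$-valued map, and let $0<\sigma\le1$. Then there is a random set $B$ such that $\tilde X=(X_B,X'_{B^c})$ satisfies

$$\mathbb E|B|\le\frac1\sigma\sum_i\mathbb E\min\{1,\|H(X^{(i)})-H(X)\|\},\qquad \mathbb E\|H(\tilde X)-H(X)\|\le2\sigma\sqrt n. \tag{16}$$

To see this, draw $Y\sim N(H(X),\sigma^2I)$, and write $p(y\mid x)$ for its conditional density. Starting at $X$, make one Metropolis sweep. At step $i$, propose replacing coordinate $i$ by $X'_i$, and accept with probability

$$\min\{1,\ p(Y\mid\text{new state})/p(Y\mid\text{old state})\}.$$

Let $B$ be the set of rejected steps, so that the final state is $\tilde X$.

The proposal $X'_i$ is independent of the current state and of $Y$. By detailed balance, each step preserves the joint law of the state and $Y$. The rejection probability at step $i$ is therefore the expected total variation distance between $N(H(X),\sigma^2I)$ and $N(H(X^{(i)}),\sigma^2I)$. This distance is at most $\min\{1,\|H(X^{(i)})-H(X)\|/\sigma\}$, which gives the first bound in (16). The second follows from $\mathbb E\|H(\tilde X)-Y\|=\mathbb E\|H(X)-Y\|\le\sigma\sqrt n$.

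**Step 3: Recovering $Z$.** Let $q_j$ be the least positive number with $q_ju_j\in\mathbb Z^n$. The lattice $\mathbb L=\bigoplus_j\mathbb Zq_ju_j$ has finite index in $\mathbb Z^n$. Let $\Gamma$ be the coset of $Z$ modulo $\delta\mathbb L$. Given $\Gamma$, the coordinates $\langle Z,u_j\rangle$ are independent, and resampling the $j$th one produces $Z^{u_j}$.

Let $\Xi$ consist of one sample from the law of $Z$, together with one sample from its conditional law on each coset. All these samples are independent of each other and of $Z$.

Apply Step 2 to $G'$ in the standard basis. Apply it also to $G$ in the basis $(u_j)$, conditionally on $\Gamma$. In both cases take the replacement coordinates from $\Xi$. We obtain sets $B',B$ and points $\tilde Z',\tilde Z$. For fixed $B$ and $B'$, the vector

$$\Psi_{B,B'}=G(\tilde Z)+G'(\tilde Z')$$

is a function of $\Xi$, $\Gamma$, $(\langle Z,u_j\rangle)_{j\in B}$ and $(Z_i)_{i\in B'}$.

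Fix $\sigma=1/(38\cdot256)$. By (15) and (16), a small absolute $\varepsilon$ gives $\mathbb E(|B|+|B'|)\le n/8$. Since $G(Z)+G'(Z)=Z$, (16) also gives $\mathbb E\|Z-\Psi_{B,B'}\|\le4\sigma\sqrt n$. By Markov's inequality,

$$\mathbb P\big(|B|+|B'|\le n/2\ \text{ and }\ \|Z-\Psi_{B,B'}\|\le16\sigma\sqrt n\big)\ge1/2. \tag{17}$$

**Step 4: Recovery is impossible.** Fix sets $B,B'$ with $|B|+|B'|\le n/2$. Let $V$ be the orthogonal complement of $\{u_j:j\in B\}\cup\{e_i:i\in B'\}$. It is a rational subspace of dimension $m\ge n/2$, so $\mathbb L\cap V$ has full rank in $V$.

Condition on $\Xi$, on $\Gamma$, and on the projection of $Z$ onto $V^\perp$. This fixes $\Psi_{B,B'}$. The projection of $Z$ onto $V$ then has Gaussian weights on a translate of $\delta(\mathbb L\cap V)$.

A ball of radius $\varrho$ in $V$ has volume at most $(2\pi e/m)^{m/2}\varrho^m$, and hence standard Gaussian measure at most $(\varrho\sqrt{e/m})^m$. By the Gaussian approximation,

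$$\mathbb P\big(\|Z-\Psi_{B,B'}\|\le16\sigma\sqrt n\big)\le(38\sigma)^m+o(1)\le16^{-n}+o(1),$$

uniformly over splittings. There are at most $4^n$ choices of $(B,B')$. The probability in (17) is therefore at most $4^{-n}+o(1)$, which is less than $1/2$ for small $\delta$. This is a contradiction. ∎
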